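# ON THE MINIMAX EXPONENT FOR ESTIMATING A PLANAR DISCRETE DENSITY FROM MEASUREMENTS WITH LIGHT-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arbitrary probability density on $\mathbb Z$ or $\mathbb Z^2$ is to be estimated from $n$ observations with known additive noise. For every noise with an exponential moment, the best distribution-free bound on the maximal error is shown to be $n^{-\alpha/2}$, up to a logarithmic factor. The exponent $\alpha$ is rational, and it is computed from the Puiseux expansions of the zeros of the characteristic function of the noise. In the plane it is not determined by the modulus of that function, and an isolated zero can be more harmful than a curve of zeros.

## I. INTRODUCTION

Measurements on a lattice, such as the positions of photons on an array of detectors, are often displaced by a random error whose law is known. Suppose that we see $Y_i=X_i+Z_i$, $1\le i\le n$, where all the $X_i$ and $Z_i$ are independent and take values in $\mathbb Z^d$. The $X_i$ have an unknown density $f$, and the $Z_i$ have a known density $g$. Nothing is assumed about $f$, so the natural measure of difficulty is

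$$R_n=\inf_{f_n}\sup_f E\sup_x|f_n(x)-f(x)|,$$

where the infimum is over all estimates.

Devroye and Wise [1] studied the estimate $n^{-1}\sum_i\xi(x-Y_i)$ on $\mathbb Z$, where $\xi$ is a convolution inverse of $g$. They obtained a distribution-free exponential bound when $\xi$ is summable, and a bound depending on $f$ when $\xi$ is bounded. They also observed that a noise as simple as $(1/4,1/2,1/4)$ has no bounded inverse. The obstacle is a zero of the characteristic function

$$\varphi(\theta)=\sum_x g(x)e^{ix\cdot\theta}.$$

For continuous densities on the line, Devroye [2] proved consistency when $\varphi\ne0$ almost everywhere. Rates in the presence of periodic zeros were found by Hall and Meister [3], Belomestny and Goldenshluger [4], and Goldenshluger and Kim [5]. In those results a zero enters through its multiplicity. In the plane, zeros form curves which may bend, cross, have cusps, or shrink to points, and we know of no earlier result that gives the rate for a general noise.

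We find the exponent of $R_n$ for every noise on $\mathbb Z$ or $\mathbb Z^2$ with an exponential moment, with no condition on the zeros. For such noises, Theorem 1 states that

$$c_1n^{-\alpha/2}\le R_n\le c_2n^{-\alpha/2}(\log n)^{5/2}$$

with an explicit rational $\alpha$. Two effects compete in the formula for $\alpha$. Curvature of the zero set helps the statistician. Complex zeros lying close to the real plane hurt, by an amount measured by a sum of residues. The formula has three consequences.

- The rate is either $n^{-1/2}$ up to logarithms, or no faster than $n^{-5/12}$. The Hessian of $\varphi$ at its multiple zeros decides which.
- There are finitely supported noises with $\varphi_1\ge\varphi_2/2\ge0$, where $\varphi_1$ vanishes at two points and $\varphi_2$ on a curve, for which $\varphi_1$ gives the polynomially slower rate.
- There is a four-point noise $Z$ for which $Z+Z'$ and $Z-Z'$, with $Z'$ an independent copy, give different exponents. Their characteristic functions have the same modulus.

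We do not close the logarithmic gap, and we do not determine the exponent for $d\ge3$.

Section II reduces the problem to a modulus of continuity. The method there is that of Donoho and Liu [6], Juditsky and Nemirovski [7], and Polyanskiy and Wu [8]; see also [9] for the maximal error. The new part is the evaluation of the modulus, which is stated in Section III and proved in the Appendix. The decomposition along clusters of Puiseux roots used there comes from the theory of oscillatory integrals, in particular from Phong and Stein [10]. Green's functions appear as extremals of related $\ell^2$ inequalities for the lattice Laplacian in [11].

## II. PROPERTIES OF THE MODULUS

In this section $d$ and $g$ are arbitrary. Let $I_0$ be the indicator of the origin, and let $g_*=g(y_0)$ be the largest value of $g$. For $0<t\le1$ define

$$\omega(t)=\sup\{|u(0)|:\ \|u\|_1\le1,\ \|g*u\|_1\le t\},$$

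where $u$ ranges over complex sequences. Clearly $t\le\omega(t)\le1$. Since $u(0)$ is the mean of the Fourier series of $u$,

$$\omega(t)\le(2\pi)^{-d}\int_{[-\pi,\pi]^d}\min\{1,t/|\varphi|\}\,d\theta. \tag{1}$$

**Lemma 1:** There is a bounded real sequence $\xi$ with

$$\|I_0-g*\xi\|_\infty+t\|\xi\|_\infty\le\omega(t). \tag{2}$$

*Proof:* Give $\ell^1\times\ell^1$ the norm $\max\{\|u\|_1,\|q\|_1/t\}$. On the subspace $q=g*u$, the functional $u(0)$ has norm $\omega(t)$. By the Hahn–Banach theorem it extends to a functional $(u*\eta)(0)+(q*\xi)(0)$ with $\|\eta\|_\infty+t\|\xi\|_\infty=\omega(t)$. Testing on unit masses gives $\eta+g*\xi=I_0$. Now take real parts. Q.E.D.

With this $\xi$, put

$$f_n(x)=\frac1n\sum_{i=1}^n\xi(x-Y_i)\quad\text{if }x+y_0\in\{Y_1,\dots,Y_n\}, \tag{3}$$

and $f_n(x)=0$ otherwise. Truncate the result to $[0,1]$, which cannot increase the error. This is the estimate of [1], with an approximate inverse and a restricted support.

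**Lemma 2:** For all $f$, $n$ and $t$,

$$P\{\|f_n-f\|_\infty>2\omega(t)\}\le3n\exp(-g_*nt^2/2).$$

*Proof:* The bound exceeds one if $nt<2$, so assume $nt\ge2$. Let $D=\|\xi\|_\infty$. The mean of $\xi(x-Y_i)$ is $(\xi*g*f)(x)$, which is within $\|I_0-g*\xi\|_\infty$ of $f(x)$.

Fix $j$, condition on $Y_j$, and take $x=Y_j-y_0$. The $j$-th term of (3) contributes at most $2D/n\le tD$ to the deviation from this mean. By Hoeffding's inequality [12], the other terms contribute at most $tD$, except with probability $2\exp(-nt^2/2)$. By (2) the error at $x$ is then at most $2\omega(t)$. There are $n$ choices of $j$.

At all other points the error is $f(x)$. At most $1/t\le n/2$ points have $f(x)>t$. For each of them, $x+y_0$ is absent from the sample with probability at most $\exp(-ng_*t)$. Since $t\le\omega(t)$, the lemma follows. Q.E.D.

**Lemma 3:** $R_n\ge\omega(\sqrt{g_*/n})/14$. The same bound holds for the estimation of $f(0)$ alone.

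*Proof:* Let $t=\sqrt{g_*/n}$. Take a real sequence that nearly attains $\omega(t)$, and subtract a distant translate of it. This gives $u$ with $\sum u=0$, $\|u\|_1\le2$, and $u(0)$ as close to $\omega(t)$ as we wish. Also $q=g*u$ has $\|q\|_1\le2t$. Choose a density $f$ with

$$f(x)\ge\frac{|u(x)|}4+\frac{|q(x+y_0)|}{4t}.$$

Then $f'=f+u/4$ is a density, and $g*f\ge g_*|q|/(4t)$. Hence

$$\sum\frac{(g*f'-g*f)^2}{g*f}\le\frac{t\|q\|_1}{4g_*}\le\frac1{2n}.$$

The two laws of the sample are therefore within $\frac12(e^{1/2}-1)^{1/2}<0.41$ in total variation. Under one of them, any estimate of $f(0)$ has expected error at least $0.59\,u(0)/8$. Q.E.D.

## III. ESTIMATION IN THE PLANE

Let $d=2$, and assume that

$$\sum_x g(x)e^{c|x|}<\infty\quad\text{for some }c>0. \tag{4}$$

A density on $\mathbb Z$ is regarded as one on $\mathbb Z\times\{0\}$, which does not change $\omega$. By (4), $\varphi$ is real analytic.

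Let $\theta_0$ be a zero of $\varphi$ of order $m$. Choose real affine coordinates $(v,w)$ centered at $\theta_0$ in which the Taylor coefficient of $w^m$ is not zero. By the theorems of Weierstrass and Puiseux, $\varphi=UW$ near $\theta_0$, where $U$ is analytic and nonvanishing, and for small $v>0$

$$W(v,w)=\prod_{j=1}^m(w-z_j(v)).$$

The roots $z_j(v)=O(v)$ are convergent series in a fractional power of $v$. Write $\operatorname{ord}$ for the leading exponent of such a series, with $\operatorname{ord}0=\infty$. Put

$$\gamma_j=\operatorname{Re}z_j,\qquad b_j=\operatorname{ord}(\operatorname{Im}z_j)\ge1,\qquad p_j=2+\operatorname{ord}\gamma_j''>1.$$

For finite $b$ with $1\le b\le b_j$, define

$$T_j(b)=\sum_{i=1}^m\min\{b,\operatorname{ord}(z_i-\gamma_j)\},\qquad L_j(b)=1+\tfrac12(b-p_j)^+,$$

$$\Gamma_j(b)=\{i:\operatorname{ord}(z_i-\gamma_j)\ge b\}.$$

These quantities describe the strip of width $r^b$ about the curve $w=\gamma_j(v)$, for $v$ of the order of $r$. On that strip $|\varphi|$ reaches the size $r^{T_j(b)}$, and the longest straight segments have length about $r^{L_j(b)}$. The set $\Gamma_j(b)$ lists the roots that lie within the width of the strip, and we call it a *cluster*. None of the three quantities changes if $j$ is replaced by another member of $\Gamma_j(b)$.

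A cluster $\Gamma$ is *nonreal* if $b_i<\infty$ for all $i\in\Gamma$. For such a cluster, let $A_\Gamma(v)$ be the sum of the residues of $1/W(v,\cdot)$ at those of its distinct roots that lie in the upper half-plane. This is again a Puiseux series, possibly with negative exponents. With any $j\in\Gamma$, put

$$\rho_\Gamma=\operatorname{ord}A_\Gamma,\qquad S_\Gamma=\max_{i\in\Gamma}\,[T_i(b_i)+L_i(b_i)],$$

$$b_\Gamma=\max\big(\{1\}\cup\{\operatorname{ord}(z_i-\gamma_j):i\notin\Gamma\}\big),\qquad L_\Gamma=L_j(b_\Gamma).$$

Notice that $S_\Gamma>L_\Gamma$. Form the numbers

$$\frac{b+L_j(b)}{T_j(b)},\qquad 1\le j\le m,\quad 1\le b\le b_j, \tag{5}$$

$$\frac{S_\Gamma+\rho_\Gamma}{S_\Gamma-L_\Gamma},\qquad\Gamma\text{ nonreal}. \tag{6}$$

Do the same with $-v$ in place of $v$. Let $\alpha(\theta_0)$ be the infimum of 1 and all these numbers. Finally, let $\alpha$ be the infimum of $\alpha(\theta_0)$ over the zeros of $\varphi$, with $\alpha=1$ if there are none.

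The ratio (5) is a fractional linear function of $b$ on each of finitely many intervals, with rational coefficients and endpoints. Its infimum is thus its value at an endpoint or its limit as $b\to\infty$. In particular, $\alpha(\theta_0)$ is rational.

**Lemma 4:** Assume (4). Then $\alpha$ is a rational number in $(0,1]$, and there are $c,c'>0$ such that

$$c\,t^\alpha\le\omega(t)\le c'\,t^\alpha\log^2(1/t),\qquad0<t\le1/2.$$

The proof is in the Appendix. The lemma shows also that $\alpha$ does not depend on the choice of coordinates. We can now state the main result.

**Theorem 1:** Let $g$ be a density on $\mathbb Z$ or $\mathbb Z^2$ satisfying (4). There are positive constants $c_1,c_2,c_3$, depending only on $g$, such that

$$c_1n^{-\alpha/2}\le R_n\le c_2n^{-\alpha/2}(\log n)^{5/2},\qquad n\ge2.$$

The upper bound is achieved by (3), whose maximal error is also $O(n^{-\alpha/2}(\log n)^{5/2})$ with probability one. Moreover, for each sufficiently small $\varepsilon>0$, a suitable $t$ in (3) gives

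$$P\{\|f_n-f\|_\infty>\varepsilon\}\le3n\exp\left[-\frac{c_3\,n\,\varepsilon^{2/\alpha}}{\log^{4/\alpha}(1/\varepsilon)}\right]\quad\text{for all }f\text{ and }n.$$

*Proof:* The lower bound follows from Lemmas 3 and 4. For large $n$, take $t^2=6\log n/(g_*n)$ in Lemma 2. The error then exceeds $2\omega(t)$ with probability at most $3/n^2$, and it never exceeds one. Lemma 4 gives the upper bound, and the Borel–Cantelli lemma gives the almost sure bound. For the last assertion, let $t$ be a small multiple of $(\varepsilon/\log^2(1/\varepsilon))^{1/\alpha}$. Q.E.D.

**Corollary 1:** Assume (4). If there is a point where $\varphi=0$, $\nabla\varphi=0$, and the Hessian matrix of $\varphi$ annihilates a nonzero real vector, then $\alpha\le5/6$. Otherwise $\alpha=1$.

*Proof:* If $m=1$, then $T_1(b)=b$ and $\rho_\Gamma\ge0$, so $\alpha(\theta_0)=1$. If $m\ge3$, the Hessian vanishes, and $b=1$ in (5) gives $2/m\le2/3$.

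Let $m=2$. The quadratic part of $W$ is $(w-a_1v)(w-a_2v)$, and it has a real null vector exactly when $a_1=a_2$ is real. In that case $z_i=a_1v+O(v^{3/2})$, and $b=3/2$ in (5) gives $5/6$.

If $a_1\ne a_2$, then $T_j(b)\le b+1$. The residues have order $-1$, so $\rho_\Gamma\ge-1\ge-L_\Gamma$. Thus all the numbers (5) and (6) are at least one.

If $a_1=a_2$ is not real, then only $b=1$ occurs, and (5) equals one. Both roots lie in the same half-plane and the residues of $1/W$ sum to zero, so $A_\Gamma=0$. Q.E.D.

**Practical Considerations:** It is not necessary to solve (2) exactly. Lemma 2 holds for any bounded real $\xi$ if $\omega(t)$ is replaced by the larger of $t$ and the left side of (2). To find $\alpha$, one needs only the leading exponents listed above. The rates in the following examples are up to the logarithmic factor in Theorem 1.

**Example 1:** Noise on $\mathbb Z$. At a zero of multiplicity $m$ we have $W=w^m$, and (5) equals $(b+1)/(mb)$. Hence $\alpha=1/m$, where $m$ is the largest multiplicity. Binomial noise with parameters $N$ and $1/2$ has the rate $n^{-1/(2N)}$. In particular, the noise $(1/4,1/2,1/4)$ of [1] has the rate $n^{-1/4}$.

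**Example 2:** A curve of zeros. Let $\varphi=Q^k$, where

$$Q=(1+\cos\theta_1+\cos\theta_2)/3.$$

This is the law of $k$ steps of a lazy random walk. The zero set is a smooth curve. Its curvature is a nonzero multiple of $1-\cos\theta_1\cos\theta_2$, which is at least $3/4$ on the curve. So at each zero $W=(w-\gamma(v))^k$, with $\gamma$ real and $p_j=2$. The infimum of (5) is $3/(2k)$, and therefore

$$\alpha=\min\{1,3/(2k)\}.$$

For $k=2$ the rate is $n^{-3/8}$. The bound (1), which ignores curvature, would give only $n^{-1/4}$.

**Example 3:** Isolated zeros can be worse than a curve. For an integer $N\ge3$, let

$$\varphi=\tfrac12Q^2+\tfrac12\cos^{2N}(\theta_1/2).$$

This is a mixture of the preceding noise, for $k=2$, with a centered binomial noise. We have $\varphi\ge Q^2/2$, and the only zeros are $(\pi,\pm\pi/2)$. At each of them there are two conjugate roots, with $p_j=2$ and $b_j=N$.

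The infimum of (5) is again $3/4$. There is one cluster, and its residue sum is $\pm1/(z_1-z_2)$. Thus $\rho_\Gamma=-N$, $S_\Gamma=5N/2$ and $L_\Gamma=1$, and (6) gives

$$\alpha=\frac{3N}{5N-2}<\frac34.$$

Removing all but two of the zeros has made the problem polynomially harder.

**Example 4:** The phase of $\varphi$ matters. Let $Z$ take the values $(0,0)$, $(1,0)$, $(-1,0)$, $(0,1)$ with probabilities $3/8$, $3/8$, $1/8$, $1/8$. Its characteristic function $\psi$ satisfies

$$8\psi=3+4\cos\theta_1+2i\sin\theta_1+e^{i\theta_2}.$$

Since $|3+4\cos\theta_1+2i\sin\theta_1|^2=1+12(1+\cos\theta_1)^2$, the only zero is $(\pi,0)$. With $\theta=(\pi+v,w)$, the root is

$$z(v)=-i\log(4\cos v-3+2i\sin v)=2v+v^3-\tfrac32iv^4+O(v^5).$$

Let $Z'$ be an independent copy of $Z$. The noises $Z+Z'$ and $Z-Z'$ have characteristic functions $\psi^2$ and $|\psi|^2$, with roots $z,z$ and $z,\bar z$ respectively. In both cases $p_j=3$ and $b_j=4$, and (5) has the minimum $2/3$ at $b=3$.

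For the sum, $A_\Gamma=0$, so $\alpha=2/3$. For the difference, $\rho_\Gamma=-4$, $S_\Gamma=19/2$ and $L_\Gamma=1$, so $\alpha=11/17$. The rates are $n^{-1/3}$ and $n^{-11/34}$, although $|\varphi|$ is the same in the two cases.

## APPENDIX

This appendix contains the proof of Lemma 4. We fix a zero $\theta_0$, and until the last paragraph we write $\alpha$ for $\alpha(\theta_0)$. All functions are supported in a small fixed neighborhood of $\theta_0$. The constants in $\lesssim$ and $\asymp$ do not depend on $t$, or on the scale $r$ and the strips introduced below.

### Passage to the Fourier side

Let

$$\tilde F(k,l)=\iint F(v,w)e^{i(kv+lw)}\,dv\,dw,\qquad|F|_1=\iint|\tilde F|,\qquad|F|_\infty=\sup|\tilde F|.$$

Multiplication by a fixed smooth function, such as $U$ or $1/U$, is bounded in both norms.

A smooth $F$, extended periodically, is the Fourier series of a sequence $u$. Up to factors of constant modulus, the terms of $u$ are samples of $\tilde F$ on a lattice. Since $\tilde F$ is its own convolution with a fixed Schwartz function, $\|u\|_1\lesssim|F|_1$. In the same way, $\|g*u\|_1\lesssim|WF|_1$. Consequently

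$$\omega(t)\gtrsim\Big|\iint F\Big|\,\min\Big\{\frac1{|F|_1},\frac t{|WF|_1}\Big\}. \tag{A1}$$

For the opposite direction, define the seminorm

$$\kappa(F)=\inf\{|F_0|_\infty+t|F_1|_\infty:\ F=F_0+WF_1\},$$

where $F_0,F_1$ are bounded and measurable. If $\|u\|_1\le1$ and $\|g*u\|_1\le t$, and $\hat u$ is the Fourier series of $u$, then Parseval's formula gives

$$\Big|\iint F\hat u\Big|\lesssim\kappa(F). \tag{A2}$$

Multiplication by a fixed smooth function is bounded for $\kappa$ also, and $\kappa(F)\le\iint|F|\min\{1,t/|W|\}$.

### Strips

We work on the side $v>0$; the other side is identical. Let $r$ be small and $J=[r/2,2r]$. Let $\Pi$ consist of 1 and the finite orders of the series $z_i-\gamma_j$. Choose $K\ge2$ so that each such series of order $p$ has modulus between $10r^p/K$ and $Kr^p/10$ on $J$, for all small $r$.

A *width* is a power of two, $\delta<2Kr$, that lies outside all the intervals $(r^p/K,Kr^p)$, $p\in\Pi$. Consecutive widths have a ratio between 2 and a constant. For a width $\delta$, put $b=\max\{1,\log\delta/\log r\}$, so that $\delta\asymp r^b$. On $J$ we have

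$$|z_i-\gamma_j|\le\delta/10\ \text{ if }\operatorname{ord}(z_i-\gamma_j)\ge b,\qquad|z_i-\gamma_j|\ge10\delta\ \text{ otherwise}. \tag{A3}$$

A *strip* $s$ consists of a width $\delta_s$ and a cluster $\Gamma_s=\Gamma_j(b)$ for the corresponding $b$. Choose one $j\in\Gamma_s$, and put

$$\gamma_s=\gamma_j,\qquad\tau_s=r^{T_j(b)},\qquad\lambda_s=r^{L_j(b)}=r\min\{1,(\delta_s/r^{p_j})^{1/2}\}.$$

The *children* of $s$ are the strips of the next smaller width whose clusters lie in $\Gamma_s$. We write $s'\le s$ if $s'$ is $s$ or a descendant of $s$. The strips form a tree with at most $m$ members of each width. At its top is the widest strip, whose cluster contains all the roots.

From parent to child, $\tau$ is at least halved and $\lambda$ does not increase. Each changes by a bounded factor. A root $z_i$ with $b_i<\infty$ belongs to a narrowest strip, for which

$$\tau\lambda\asymp r^{T_i(b_i)+L_i(b_i)}. \tag{A4}$$

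A real root belongs to strips with arbitrarily small $\tau$.

### Blocks

A function of $v\in J$, and possibly of a second variable $\sigma$, has *size* $M$ if it and its derivatives of each fixed order in $v/r$ and $\sigma$ are $O(M)$. A Puiseux series of order $p$ has size $r^p$.

A *block of weight $M$ on $s$* is a function

$$F(v,w)=\delta_s^{-1}B\big(v,(w-\gamma_s(v))/\delta_s\big),$$

where $B$ is smooth, has size $M$, and is supported in $v\in J$, $|\sigma|\lesssim1$. Its *mass* is the function $\int F\,dw$ of $v$, which has size $M$.

Any $\gamma_i$ with $i\in\Gamma_s$ may replace $\gamma_s$ in this definition, because $\gamma_i-\gamma_s$ has size $\delta_s$. Likewise, a block on a child is a block of the same weight on its parent.

Substituting $w=\gamma_s+\delta_s\sigma$ in the factors of $W$, we see that $WF$ is a block of weight $M\tau_s$. Similarly, $F/W$ is a block of weight $M/\tau_s$, provided that on the support of $F$

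$$|w-z_i|\gtrsim\max\{\delta_s,|z_i-\gamma_s|\}\quad\text{for all }i. \tag{A5}$$

By (A3), condition (A5) holds whenever $\delta_s\le|w-\gamma_s|\le2\delta_s$, even for complex $w$.

Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_k\chi(2^kv)=1$ for $v>0$. Fix a smooth $\beta\ge0$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Define

$$\beta_s=\chi(v/r)\,\beta\big((w-\gamma_s)/\delta_s\big),\qquad e_s=\beta_s-\sum_{s'\text{ child of }s}\beta_{s'}.$$

Both are blocks of weight $\delta_s$ on $s$.

We claim that (A5) holds on the support of $e_s$. Let $\delta'\asymp\delta_s$ be the next width. By (A3), the functions $\beta_{s'}$ have disjoint supports inside $|w-\gamma_s|\le2\delta_s$, and $e_s$ vanishes where $|w-\gamma_{s'}|\le\delta'$. So, on the support of $e_s$:

- a root in the cluster of a child has $|w-z_i|\ge0.9\delta'$;
- any other root in $\Gamma_s$ has $|\operatorname{Im}z_i|\ge10\delta'$;
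- a root outside $\Gamma_s$ has $|w-z_i|\ge0.8|z_i-\gamma_s|$.

This proves the claim. Hence $e_s/W$ is a block of weight $\delta_s/\tau_s$.

**Lemma A1:** Let $F$ be a block of weight $M$ on $s$.

(a) $|F|_1\lesssim Mr/(\delta_s\lambda_s)$.

(b) If $s'\le s$, and $F'$ is a block of weight $M$ on $s'$ with the same mass as $F$, then $|F-F'|_\infty\lesssim M\lambda_s$. In particular, $|F|_\infty\lesssim M\lambda_s$ if $F$ has mass zero.

*Proof:* Write $\delta=\delta_s$, $\gamma=\gamma_j$ and $p=p_j$, where $j\in\Gamma_s$. We have

$$\tilde F(k,l)=\int e^{i(kv+l\gamma(v))}H(v,\delta l)\,dv,\qquad H(v,y)=\int B(v,\sigma)e^{iy\sigma}\,d\sigma.$$

As a function of $v$, $H(v,y)$ has size $M(1+|y|)^{-3}$.

For (a), remove the linear term from $\gamma$, which only translates $k$. Then $|\gamma'|\lesssim r^{p-1}$. Apply the Carlson–Beurling inequality $\int|\tilde G|\lesssim(\|G\|_2\|G'\|_2)^{1/2}$ to $G=e^{il\gamma}H$. It gives

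$$\int|\tilde F(k,l)|\,dk\lesssim M(1+|\delta l|)^{-3}(1+|l|r^p)^{1/2}.$$

The integral of this over $l$ is $\lesssim M\delta^{-1}(1+r^p/\delta)^{1/2}$, which proves (a).

For (b), use the same $j\in\Gamma_{s'}$ for both blocks. The transform of $F-F'$ has the form above, with the amplitude $H(v,\delta l)-H'(v,\delta_{s'}l)$, where $H'$ is formed from $F'$. At $l=0$ both terms equal the common mass. So the amplitude has size $M\min\{1,|\delta l|\}$, and the transform is $O(Mr)$.

If $p<\infty$, we also use van der Corput's lemma [13, Ch. VIII]. It states that if $|\Phi''|\ge\Lambda$ on $J$, then

$$\Big|\int_Je^{i\Phi}a\Big|\lesssim\Lambda^{-1/2}\Big(\sup|a|+\int_J|a'|\Big).$$

Here $|\gamma''|\asymp r^{p-2}$. The transform is therefore

$$\lesssim M\min\{1,|\delta l|\}\,(|l|r^{p-2})^{-1/2}\le Mr(\delta/r^p)^{1/2}.$$

The two bounds together give (b). Q.E.D.

Thus mass can be moved within a strip $s$ at the price $\lambda_s$. The next lemma shows that it can also be absorbed at a root.

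**Lemma A2:** If $F$ is a block of weight $M$ on $s$, and $s'\le s$, then

$$\kappa(WF)\lesssim M(t\lambda_s+\tau_{s'}\lambda_{s'}).$$

*Proof:* Fix smooth functions $B_0,\dots,B_m$, supported in $[-1,1]$, such that $\int\sigma^kB_l(\sigma)\,d\sigma$ is 1 for $k=l$ and 0 otherwise, for $0\le k,l\le m$. Let $\mu(v)$ be the mass of $F$. Take $j\in\Gamma_{s'}$, and put $\zeta=(z_j-\gamma_j)/\delta_{s'}$, which has size 1. Then

$$F'=\frac{\mu(v)}{\delta_{s'}}\sum_{l=0}^m\zeta^lB_l\Big(\frac{w-\gamma_j}{\delta_{s'}}\Big)$$

is a block of weight $M$ on $s'$. For every polynomial $V$ of degree at most $m$,

$$\int V(w)F'\,dw=\mu(v)V(z_j).$$

So $F'$ has mass $\mu$, while $WF'$ has mass zero. Write $WF=WF'+W(F-F')$, and apply Lemma A1(b) to $WF'$ and to $F-F'$. Q.E.D.

**Lemma A3:** Let $\Gamma=\Gamma_s$ be nonreal. Then the function

$$\mu_s(v)=\int\frac{\beta_s}W\,dw$$

differs from $2\pi i\,\chi(v/r)A_\Gamma(v)$ by a function of size $\delta_s/\tau_s$.

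*Proof:* Complete the segment $|w-\gamma_s|\le\delta_s$ by a semicircle in the upper half-plane. By (A3), the residue theorem yields the stated main term. What remains are the integrals over the semicircle and over the real set $\delta_s\le|w-\gamma_s|\le2\delta_s$. On both, (A5) holds, so $1/W$ has size $1/\tau_s$ after the substitution $w=\gamma_s+\delta_s\sigma$. Q.E.D.

For a strip $s$ and a nonreal cluster $\Gamma$, define

$$P_s=\delta_s\lambda_s\min\{1,t/\tau_s\},\qquad P_\Gamma=r^{\rho_\Gamma}\min\{tr^{L_\Gamma},r^{S_\Gamma}\},$$

with $P_\Gamma=0$ if $\rho_\Gamma=\infty$.

### The lower bound

Take $F=\beta_s$ in (A1). Its integral is $\asymp r\delta_s$. By Lemma A1(a), $|F|_1\lesssim r/\lambda_s$ and $|WF|_1\lesssim r\tau_s/\lambda_s$. Therefore

$$\omega(t)\gtrsim P_s\quad\text{for every strip }s. \tag{A6}$$

Given $j$ and a finite $b\le b_j$, let $r=t^{1/T_j(b)}$, and choose a strip with $j\in\Gamma_s$ and $\delta_s\asymp r^b$. Then $P_s$ is comparable to $t$ raised to the power (5).

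It remains to realize the limit of (5) as $b\to\infty$, when $z_j$ is a real root. Let $k$ be its multiplicity. Fix $r$ and take $\delta_s\asymp t^{1/k}$, so that $\tau_s\asymp t$. Then $P_s\asymp t^{3/(2k)}$ if $p_j<\infty$, and $P_s\asymp t^{1/k}$ if $p_j=\infty$. These exponents are the required limits.

Next, let $\Gamma$ be nonreal, with $\rho_\Gamma<\infty$. Let $s$ be the widest strip with cluster $\Gamma$, so that $\delta_s\asymp r^{b_\Gamma}$ and $\lambda_s\asymp r^{L_\Gamma}$. Take

$$F=\beta_s/W=\sum_{s'\le s}e_{s'}/W.$$

The sum is finite, and $\tau\lambda$ decreases geometrically along each of its at most $m$ branches. Lemma A1(a) and (A4) give

$$|F|_1\lesssim\sum_{s'\le s}\frac r{\tau_{s'}\lambda_{s'}}\lesssim r^{1-S_\Gamma},\qquad|WF|_1\lesssim r^{1-L_\Gamma}.$$

For small $r$, the argument of $A_\Gamma$ is nearly constant on $J$. If $r^{\rho_\Gamma}$ exceeds a large multiple of $\delta_s/\tau_s$, then Lemma A3 gives $|\iint F|\gtrsim r^{1+\rho_\Gamma}$, and (A1) gives $\omega(t)\gtrsim P_\Gamma$. If not, then $P_\Gamma\lesssim P_s$, because $r^{S_\Gamma}\lesssim\tau_s\lambda_s$, and (A6) gives the same conclusion. For $r=t^{1/(S_\Gamma-L_\Gamma)}$, the number $P_\Gamma$ equals $t$ raised to the power (6).

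Together with $\omega(t)\ge t$, this proves

$$\omega(t)\gtrsim t^\alpha. \tag{A7}$$

The zeros of $\varphi$ form a null set, so $\omega(t)\to0$ by (1). Hence $0<\alpha\le1$.

### The upper bound

The inequality $\min\{x,y\}\le x^\alpha y^{1-\alpha}$ and the definition of $\alpha$ show that, for all small $r$,

$$P_s\lesssim t^\alpha,\qquad P_\Gamma\le t^\alpha. \tag{A8}$$

We first prove that

$$\kappa(\beta_{\rm top})\lesssim t^\alpha\log(1/t). \tag{A9}$$

If $\tau_{\rm top}\le t$, then $\kappa(\beta_{\rm top})\lesssim r^2\asymp P_{\rm top}$, and we are done. Otherwise, call a strip *terminal* if it has $\tau\le t$ and its parent has $\tau>t$. Then

$$\beta_{\rm top}=\sum_{\tau_s>t}e_s+\sum_{s\text{ terminal}}\beta_s, \tag{A10}$$

and there are $O(\log(1/t))$ terms.

Call $s$ *open* if $\tau_{s'}\lambda_{s'}\le t\lambda_s$ for some $s'\le s$, and *sealed* otherwise. Terminal strips are open. By Lemma A2,

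$$\kappa(WF)\lesssim tM\lambda_s\quad\text{for each block }F\text{ of weight }M\text{ on an open strip }s. \tag{A11}$$

We treat the terms of (A10) in three groups.

*Open strips with $\tau_s>t$.* Apply (A11) to $F=e_s/W$. This gives $\kappa(e_s)\lesssim t\delta_s\lambda_s/\tau_s=P_s$.

*Terminal strips.* Here $\tau_s\asymp t$. Choose a block $E_s$ of weight $\delta_s$ with the same mass as $\beta_s$, supported where $\delta_s\le w-\gamma_s\le2\delta_s$. By Lemma A1(b), $|\beta_s-E_s|_\infty\lesssim\delta_s\lambda_s$. Since (A5) holds on the support of $E_s$, we may apply (A11) to $E_s/W$. Together these give $\kappa(\beta_s)\lesssim P_s$.

*Sealed strips.* All descendants of a sealed strip are sealed and have $\tau>t$. In particular, its cluster is nonreal. By Lemma A3, $\mu_s$ has size

$$M_s=r^{\rho_\Gamma}+\delta_s/\tau_s,\qquad\Gamma=\Gamma_s.$$

We have $\lambda_s\le r^{L_\Gamma}$. Because $s$ is sealed, (A4) also gives $t\lambda_s\lesssim r^{S_\Gamma}$. Hence, by (A8),

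$$tM_s\lambda_s\lesssim P_\Gamma+P_s\lesssim t^\alpha. \tag{A12}$$

For each sealed $s$, choose a block $G_s$ of weight $M_s$ on $s$ with mass $\mu_s$. Now let $s$ be a sealed strip with no sealed parent. The terms of (A10) with index $s'\le s$ add up to $\beta_s$, and

$$\frac{\beta_s}W=G_s+\sum_{s'\le s}\Big[\frac{e_{s'}}W-G_{s'}+\sum_{s''\text{ child of }s'}G_{s''}\Big].$$

Each bracket has mass zero, and is a block on $s'$ of weight $M_{s'}+\sum M_{s''}$. Since $\lambda_{s''}\asymp\lambda_{s'}$, Lemma A1(b) and (A12) show that $t$ times its norm $|\cdot|_\infty$ is $\lesssim t^\alpha$.

It remains to bound $\kappa(WG_s)$. If $s$ is the top strip, then $\lambda_s=r$, and

$$\kappa(WG_s)\le t\iint|G_s|\lesssim tM_s\lambda_s.$$

Otherwise $G_s$ is a block on the parent of $s$, which is open, and (A11) gives the same bound. By (A12), this bound is $\lesssim t^\alpha$.

Each term of (A10) has thus cost $O(t^\alpha)$, and (A9) follows.

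Let $\chi_0$ be a smooth function supported sufficiently near $\theta_0$. Subtract from it the functions $\chi_0\beta_{\rm top}$, for both signs of $v$ and all small dyadic $r\ge t$. By (A9), these contribute $O(t^\alpha\log^2(1/t))$ to $\kappa(\chi_0)$.

The remainder is bounded. By (A3), it vanishes except where $|v|\le2t$ or $|W|\gtrsim(|v|+|w|)^m$. Its contribution is therefore

$$\lesssim t+\iint_{|v|,|w|\le1}\min\{1,t(|v|+|w|)^{-m}\}\,dv\,dw\lesssim t^{\min\{1,2/m\}}\log(1/t).$$

Taking $b=1$ in (5) shows that $\alpha\le2/m$. We conclude that

$$\kappa(\chi_0)\lesssim t^{\alpha(\theta_0)}\log^2(1/t).$$

Finally, take a finite smooth partition of unity on the torus. Let each member be either a function $\chi_0$ as above, or a function supported where $\varphi\ne0$. Recall that $u(0)$ is the mean of $\hat u$. A member of the second kind contributes $O(t)$ to $|u(0)|$, and (A2) applies to the others. Thus

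$$\omega(t)\lesssim t^{\alpha'}\log^2(1/t),$$

where $\alpha'$ is the minimum of 1 and finitely many of the numbers $\alpha(\theta_0)$. Comparison with (A7) shows that $\alpha'\le\alpha(\theta_0)$ for every zero $\theta_0$. So the infimum defining the global exponent equals $\alpha'$. It is rational and positive, and both bounds of Lemma 4 hold. Q.E.D.

## REFERENCES

1. L. P. Devroye and G. L. Wise, "On the estimation of discrete probability densities from noisy measurements," Proc. 15th Annual Allerton Conference on Communication, Control, and Computing, 1977.
2. L. Devroye, "Consistent deconvolution in density estimation," Canad. J. Statist., vol. 17, pp. 235-239, 1989.
3. P. Hall and A. Meister, "A ridge-parameter approach to deconvolution," Ann. Statist., vol. 35, pp. 1535-1558, 2007.
4. D. Belomestny and A. Goldenshluger, "Density deconvolution under general assumptions on the distribution of measurement errors," Ann. Statist., vol. 49, pp. 615-649, 2021.
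5. A. Goldenshluger and T. Kim, "Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation," Electron. J. Statist., vol. 15, pp. 3394-3427, 2021.
6. D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," Ann. Statist., vol. 19, pp. 633-667, 1991.
7. A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," Ann. Statist., vol. 37, pp. 2278-2300, 2009.
8. Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.
9. Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," Proc. Conference on Learning Theory, 2017.
10. D. H. Phong and E. M. Stein, "The Newton polyhedron and oscillatory integral operators," Acta Math., vol. 179, pp. 105-152, 1997.
11. A. Ilyin, A. Laptev, and S. Zelik, "Sharp interpolation inequalities for discrete operators and applications," arXiv:1407.0675.
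12. W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Am. Stat. Assoc., vol. 58, pp. 13-30, 1963.
13. E. M. Stein, Harmonic Analysis. Princeton: Princeton University Press, 1993.
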